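\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{The Sharp Cost of Converting Non-Zero-Mean Adverse Noises Into Gaussian Noises in Online Distributed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many zeroth-order measurements with adverse noises are needed to reproduce one measurement with Gaussian noise of small variance $s^2$. The adverse noises may have non-zero means, react to the whole past, and be correlated across agents. They must be independent of the agents' current random draws and obey a known conditional moment bound, which can be arbitrarily weak. Each query may be repeated a random number of times. If the measured quantity lies in $[-\Theta,\Theta]$, we prove that the least expected number of measurements that yields an exactly Gaussian answer is $(\Gamma+o(1))/s^2$ as $s\to0$. Here $\Gamma=\sup_{0<\Delta\le2\Theta}\Delta^2/(2C(\Delta))$, and $C(\Delta)$ is the Shannon information carried by the input $\pm\Delta$ under the worst admissible noise. If a vanishing total variation error of size $e^{-o(1/s^2)}$ is allowed, the constant becomes the reciprocal of Huber's least Fisher information, and no bound $\Theta$ is needed. Under a second moment bound, this is the same cost as for Gaussian noise of equal power. Every distributed algorithm designed for Gaussian noises on such queries can therefore be run under adverse noises at these costs. A high probability dynamic regret bound for bounded Lipschitz convex functions is given as an application.
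\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} online distributed zeroth-order optimization, a group of agents tracks the minimizer of a changing sum of functions by using noisy function values. The strongest zeroth-order guarantees are usually proved for centered noises with light tails \cite{LG}, \cite{FHLM}, \cite{Liu}. Noises caused by interference need not have either property, and they may respond to what the agents have done.

Random perturbations are the classical protection against such noises \cite{GP}. For example, kernel estimators of the type introduced in \cite{PT} are analyzed under non-zero-mean noises in \cite{APT20}, and in a network in \cite{APT21}. For online Lipschitz convex problems, an expected regret of order $T^{3/4}$ is obtained in \cite{ACPT}, where the gap to the order $\sqrt T$ available under sub-Gaussian noises is pointed out. Recently, Qin and Lu \cite{QL} combined a kernel estimator with clipping and obtained high probability dynamic regret bounds over time-varying digraphs. Each of these works treats a particular gradient method. They leave open what an adverse measurement is worth, compared with a Gaussian one, to an arbitrary algorithm.

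Several reductions between noise models are known. For independent symmetric noises with very heavy tails, a mean of medians gives a noise that is bounded with high probability, at a polylogarithmic overhead \cite{Zhong}; see also \cite{Korn}. For certain known noise laws, one sample can be mapped to an approximately Gaussian one \cite{LBP}. For independent noises in communication networks, Gaussian noise is the worst case for capacity \cite{SA}. Exact simulation from independent coins is the subject of Bernoulli factories \cite{KO}, \cite{NP}, \cite{HNP}, \cite{LKPR}. None of these results identifies the optimal conversion rate when the noise law is unknown and is chosen anew after every measurement.

In this paper, we find this rate for the measurement model of \cite{QL}, under a known conditional moment bound and in the limit of small output variance. There are two answers. If the output must be exactly Gaussian, the rate is set by the worst-case Shannon information of a binary-input channel (Theorem \ref{th1}). If a vanishing but subexponential error is allowed, it is set by the least Fisher information of the noise class (Theorem \ref{th2}). Both results include a matching converse. The converted noises of different agents are independent, even when all agents suffer the same disturbance. Hence the law of an entire run of any Gaussian-noise algorithm can be reproduced (Theorem \ref{th3}).

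The reduction requires that a query can be repeated while the objective function stays fixed. We count measurements only, and exact real arithmetic is free. The converses concern the cost of conversion, so a particular optimization problem may be solvable more cheaply by other means.

\emph{\textbf{Notations}}. We write $g(x,V)=(2\pi V)^{-1/2}e^{-x^2/(2V)}$ and $g(x)=g(x,1)$. The translate of a law $P$ by $\theta$ is $\theta+P$. The Fisher information $I(P)$ is $\int f'^2/f$ if $P$ has an absolutely continuous density $f$, and $\infty$ otherwise. A \emph{sign} is a random variable in $\{-1,1\}$, and a \emph{$p$-coin} succeeds with probability $p$. A procedure has \emph{sub-density} $p$ if it outputs a point of $A$ with probability $\int_Ap$ for every Borel set $A$, and reports failure with the remaining probability. A quantity is \emph{negligible} if it is $\OO(s^a)$ for every $a$ as $s\to0$. The symbol $\widetilde\OO$ hides polylogarithmic factors.

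\section{Problem formulation}

\subsection{Graph theory}
The agents $1,\dots,n$ communicate over digraphs $\mathcal G(t)$. The conversion needs no communication, and the next assumption is used only in Corollary \ref{co1}.

\begin{assumption}\label{as1}
There is an integer $U\ge1$ such that, for every $k$, the union of $\mathcal G(t)$ over $kU\le t<(k+1)U$ is strongly connected.
\end{assumption}

\subsection{Distributed optimization}
In round $t\le T$, agent $i$ chooses $x_i(t)\in\Omega\subset\R^m$ and then measures its function $f_i^t$. The functions and graphs are fixed in advance. Let $x^*(t)$ minimize $f^t=\frac1n\sum_if_i^t$ over $\Omega$, and put
\[
\mathcal R_i^d(T)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad \Xi_T=\sum_{t<T}\|x^*(t+1)-x^*(t)\|.
\]
For a direction $v$ and $r\in\{-1,1\}$, the measurement used in \cite{QL} has the form
\begin{equation}\label{probe}
\frac{f_i^t(x+\gamma rv)-f_i^t(x-\gamma rv)}{2\gamma}+\xi=r\theta+\xi,
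\end{equation}
where $\theta$ is the noiseless quotient for $r=1$. Any measurement $r\theta+\xi$ with $r\in\{-1,1\}$ chosen by the agent is called a \emph{probe} of $\theta$. One-point measurements also provide probes, as shown in the proof of Corollary \ref{co1}.

Probes are made in slots $k=1,2,\dots$, and a round may contain many slots. In slot $k$, agent $i$ uses fresh private randomness $\zeta_{i,k}$ for its sign and its auxiliary draws, and suffers the noise $\xi_{i,k}$. Let $\F_k$ contain everything that has happened in the network by the end of slot $k$. Fix a known function $\varpi:[0,\infty)\to[0,\infty)$ that is continuous, nondecreasing and unbounded, with $\varpi(0)=0$.

\begin{assumption}\label{as2}
For every $k$: 1) $\zeta_{1,k},\dots,\zeta_{n,k}$ are independent of each other and jointly independent of $(\F_{k-1},\xi_{1,k},\dots,\xi_{n,k})$; 2) $\E[\varpi(|\xi_{i,k}|)\mid\F_{k-1}]\le1$ for all $i$.
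\end{assumption}

Such noises are called \emph{admissible}. The choice $\varpi(x)=x^2/\sigma^2$ gives the second moment bound of \cite{QL}, in the conditional form used in the proofs there. The choice $\varpi(x)=\ln(1+x)$ admits noises with no finite moment of positive order.

\begin{definition}
A \emph{sampler} probes $\theta$ a random number $N$ of times, choosing its signs by any rule, and outputs a real number. It has \emph{error} $\delta$ if, for all real $|\theta|\le\Theta$ and all admissible noises, its output law is within total variation distance $\delta$ of $\N(\theta,s^2)$. It is \emph{exact} if $\delta=0$. Its \emph{cost} is the supremum of $\E N$ over these $\theta$ and noises. The infimum of the costs of samplers with error $\delta$ is denoted by $N_\delta(s,\Theta)$.
\end{definition}

Assumption \ref{as2} survives conditioning on the past. Thus the guarantees of a sampler hold conditionally on the history at which it is called. In particular, successive outputs of an exact sampler are independent, and expected costs of nested calls can be multiplied.

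Let $\mathcal P=\{P:\int\varpi(|x|)\,dP\le1\}$, and let $\mathcal P_0$ consist of its symmetric members. Both sets are convex and weakly compact. Let $C_P(\Delta)$ be the mutual information, in nats, between a fair sign $r$ and $r\Delta+\xi$, where $\xi\sim P$ is independent of $r$. Define
\begin{equation}\label{const}
I_*=\min_{P\in\mathcal P}I(P),\qquad C(\Delta)=\min_{P\in\mathcal P}C_P(\Delta),\qquad \Gamma(\Theta)=\sup_{0<\Delta\le2\Theta}\frac{\Delta^2}{2C(\Delta)}.
\end{equation}
Both functionals of $P$ are convex, lower semicontinuous and invariant under reflection, so both minima are attained in $\mathcal P_0$. The number $I_*$ is Huber's least Fisher information \cite{Huber}. Under a second moment bound, $C(\Delta)$ is the worst-case capacity studied in \cite{SV}.

\subsection{Algorithm design}
We consider one agent and drop its index. Our samplers use fair signs and multiply each answer by its sign, which gives $Y_k=\theta+r_k\xi_k$. Given $\F_{k-1}$, the law of $r_k\xi_k$ belongs to $\mathcal P_0$. Hence, for every bounded odd $\psi$,
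\begin{equation}\label{fair}
\E[\psi(Y_k-\theta)\mid\F_{k-1}]=0.
\end{equation}
The agent keeps one output density for every candidate value of $\theta$, starting from the desired Gaussian. It changes these densities by bets that are fair according to (\ref{fair}), so the density of the true candidate keeps its expectation. The bets make the densities nearly equal for candidates close to the truth, and make them overlap for all other candidates. It is then cheap to sample the correct density without knowing $\theta$.

Let $\Psi$ be the linear span of the convolutions of odd, compactly supported $C^1$ functions with centered Gaussian densities. Its members are odd and entire, and they and their derivatives are bounded on each horizontal strip. Let $\Psi_1=\{\psi\in\Psi:\sup_\R|\psi|<1\}$. Put
\[
j_\psi=\min_{P\in\mathcal P_0}\E_P[2\psi'(\xi)-\psi(\xi)^2],\qquad c_\psi(\Delta)=\min_{P\in\mathcal P_0}\E_P\ln(1+\psi(\Delta+\xi)),
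\]
for $\psi\in\Psi$ and $\psi\in\Psi_1$, respectively. Fix $\Theta<\infty$ and $\eta\in(0,1/10]$, and write $\Gamma=\Gamma(\Theta)$. Lemma \ref{le4} provides $\psi_0\in\Psi$, $\Delta_0>0$ with $4\Delta_0\sup_\R|\psi_0|\le1$, and a finite set $\mathcal B_0\subset\Psi_1$, such that $j_{\psi_0}>(1-\eta)/\Gamma$ and
\begin{equation}\label{bets}
c_{\Delta\psi_0}(\Delta)\ge\frac{(1-\eta)\Delta^2}{2\Gamma}\ \ (|\Delta|\le\Delta_0),\qquad
\max_{\psi\in\mathcal B_0}c_\psi(\Delta)\ge\frac{(1-\eta)\Delta^2}{2\Gamma}\ \ (\Delta_0\le|\Delta|\le2\Theta).
\end{equation}
In this construction $s$ is sufficiently small, and constants depend only on $\varpi,\Theta,\eta$. Set
\[
K=\ln^2(1/s),\qquad L=s^{-1/10},\qquad \nu=\lceil(1+5\eta)\Gamma/s^2\rceil,\qquad c=1-3\eta .
\]
Let $\varsigma(t)=e^{-1/t}$ for $t>0$ and $\varsigma(t)=0$ otherwise. The cutoff $\chi(x)=\varsigma(4-x^2)/(\varsigma(4-x^2)+\varsigma(x^2-1))$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

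Given a pilot estimate $\hat\theta\in[-\Theta,\Theta]$, we write the candidates as $\hat\theta+sw$ with
$w\in\I=[(-\Theta-\hat\theta)/s,(\Theta-\hat\theta)/s]$. The true value of $w$ is $w_0$. From $\nu$ further probes, numbered $1,\dots,\nu$, we form $y_k=Y_k-\hat\theta=sw_0+r_k\xi_k$.

\emph{Near candidates.} Start from $(S_0,W_0,V_0)=(0,1+\eta,1)$. With $\lambda_k=sV_k/W_k$, let
\begin{equation}\label{rec}
S_{k+1}=S_k+\lambda_k\psi_0(y_{k+1}),\quad W_{k+1}=W_k-s\lambda_k\psi_0'(y_{k+1}),\quad V_{k+1}=V_k-\lambda_k^2\psi_0(y_{k+1})^2 .
\end{equation}
Stop at the first index $\tau$ with $W_\tau\le\eta$, $|S_\tau|>K$, or $\tau=\nu$. Put $\mu_k(w)=S_k+(W_k-\eta)w$. For $|w|\le3L$ and $|z|\le L^2$, define
\begin{equation}\label{H}
H(z,w)=g(z-w)\prod_{k=0}^{\tau-1}\Big(1+\frac{\lambda_k}{V_k}\,(z-\mu_k(w))\,\psi_0(y_{k+1}-sw)\Big).
\end{equation}
For $|z|>L^2$, let $H(z,w)=g(z-w)$.

\emph{Far candidates.} Let $\mathcal B(w)$ be the list formed by $\mathcal B_0$ and the function $-sw\,\chi(sw/\Delta_0)\psi_0$. Define
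\[
e_k(w)=\frac1{|\mathcal B_0|+1}\sum_{\psi\in\mathcal B(w)}\prod_{j=1}^k(1+\psi(y_j-sw)),\qquad E_k=\frac{g(z-w)e_k(w)}s,\qquad \pi_k=\prod_{j=0}^{k-1}\frac1{1+E_j}.
\]
For $|z|\le2K$, let
\begin{equation}\label{F}
F(z,w)=s\Big(E_0+\sum_{k=0}^{\nu-1}\pi_{k+1}(E_{k+1}-E_k)\Big)=s\Big(\sum_{k=0}^{\nu-1}\pi_{k+1}E_k^2+\pi_\nu E_\nu\Big).
\end{equation}
The two expressions agree because $\pi_k-\pi_{k+1}=\pi_{k+1}E_k$. For $|z|>2K$, let $F(z,w)=g(z-w)$. The two parts are joined by
\begin{equation}\label{X}
X(z,w)=\chi(w/L)H(z,w)+(1-\chi(w/L))F(z,w).
\end{equation}

\emph{Output.} Let $\mathcal S$ be the event that $W_\tau\le\eta$, $|S_\tau|\le K$, and $E_\nu\ge1$ for all $|z|\le2K$ and all $w\in\I$ with $|w|\ge L$. This event is determined by the data. On $\mathcal S$, let $q(z)=g(z-S_\tau,V_\tau)$ and
\begin{align}
u(z,w)&=-\ln c-\chi(2w/L)\ln\frac{H(z,w)}{q(z)}+(1-\chi(2w/L))K, & b(w)&=(1-\eta)e^{-K\chi(4w/L)},\label{u}\\
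D(z,w)&=q(z)e^{-u(z,w)}\mathbf 1\{|z|\le2K\}, & R&=\frac{cX-(1-b)D}{b}.\label{DR}
\end{align}

\noindent\rule{\linewidth}{1pt}\\
\emph{Algorithm 1: exact conversion of adverse noises}\\
\rule[0.5\baselineskip]{\linewidth}{0.5pt}\\
\textbf{Iteration:} Repeat the following trial until it produces a point $z$. Then output $\hat\theta+sz$.

\textbullet~ Sample $\N(\theta,s^2\ln(1/s))$ by Lemma \ref{le1}, and project the result onto $[-\Theta,\Theta]$ to obtain $\hat\theta$.

\textbullet~ Make $\nu$ probes and form (\ref{rec})--(\ref{X}).

\textbullet~ If $\mathcal S$ fails, sample the sub-density $cX(\cdot,w_0)$ by Lemma \ref{le3}.

\textbullet~ If $\mathcal S$ holds, toss a $b(w_0)$-coin by Lemma \ref{le2}. On success, sample the sub-density $R(\cdot,w_0)$ by Lemma \ref{le3}. Otherwise draw $z$ from $q$, and keep it if $|z|\le2K$ and an $e^{-u(z,w_0)}$-coin from Lemma \ref{le2} succeeds.\\
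\rule{\linewidth}{1pt}

\begin{remark}
Products of factors $1+\psi$ with odd $\psi$ are the test martingales for symmetry \cite{RRLK}. Martingales are used against adversarial sources of randomness in \cite{BEG}, and in Bernoulli factories in \cite{LKPR}. Recursion (\ref{rec}) is modeled on a Kalman update with Huber's score function. Lemma \ref{le2} adapts to Gaussian samples the approximation method of \cite{NP}, \cite{HNP}. The use of a Poisson number of coins to realize an exponential is standard \cite{BPR}.
\end{remark}

\section{Main results}
We first state the two conversion rates and their consequences for optimization.

\begin{theorem}\label{th1}
Under Assumption \ref{as2}, let $0<\Theta<\infty$. Then $\Gamma(\Theta)$ is finite, $N_0(s,\Theta)\ge\Gamma(\Theta)/s^2$ for every $s>0$, and
\[
\lim_{s\to0}s^2N_0(s,\Theta)=\Gamma(\Theta)=\sup_{0<\Delta\le2\Theta}\frac{\Delta^2}{2C(\Delta)}.
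\]
\end{theorem}

\begin{theorem}\label{th2}
Under Assumption \ref{as2}, let $0<\Theta\le\infty$. If $\delta_s\to0$ and $\ln(1/\delta_s)=o(s^{-2})$, then
\[
\lim_{s\to0}s^2N_{\delta_s}(s,\Theta)=\frac1{I_*}=\lim_{\Theta'\to0}\Gamma(\Theta').
\]
\end{theorem}

A \emph{Gaussian algorithm} is any distributed algorithm that proceeds in steps of the following kind. Each agent selects at most one quantity $\theta$ that it can probe, and receives $\theta$ plus a fresh independent $\N(0,s^2)$ noise. Between steps, the agents compute, communicate and decide in any way. The \emph{run} is the record of all queries, answers, messages and decisions.

\begin{theorem}\label{th3}
Under Assumption \ref{as2}, suppose that each query can be probed repeatedly. Every Gaussian algorithm can be implemented with adverse noises in the following two ways.

1) If all queries satisfy $|\theta|\le\Theta<\infty$, the run has exactly the same law as under Gaussian noises. The expected number of probes per query is $\OO(1+s^{-2})$, with a constant depending on $\varpi$ and $\Theta$, and it is at most $(\Gamma(\Theta)+o(1))/s^2$ as $s\to0$.

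2) If at most $Q$ queries are made, with no bound on $\theta$, and $\delta_s$ is as in Theorem \ref{th2}, the two laws of the run are within total variation distance $Q\delta_s$. The expected number of probes per query is at most $(1/I_*+o(1))/s^2$ as $s\to0$.
\end{theorem}

Theorem \ref{th3} uses neither convexity nor smoothness, and it applies to any performance criterion. The following is one instance.

\begin{corollary}\label{co1}
Under Assumptions \ref{as1} and \ref{as2}, let $\Omega$ be a convex body, and let each $f_i^t:\Omega\to[0,1]$ be convex and $G$-Lipschitz. Suppose that a measurement returns $f_i^t(x)+\xi$, that the agents share a random seed and can relay messages, and that a bound $\Xi\ge\Xi_T$ is known. For $\delta\in(0,1)$, there is an algorithm whose expected number of measurements per agent and round is bounded by a constant depending only on $\varpi$, such that with probability at least $1-\delta$,
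\[
\max_i\mathcal R_i^d(T)\le\widetilde\OO\big(m^{7/2}\sqrt{nUT}+m^{7/3}(nUG\Xi)^{1/3}T^{2/3}\big).
\]
Run with the tuning for $\Xi=0$, it has regret $\widetilde\OO(m^{7/2}\sqrt{nUT})$ against the best fixed point, with the same probability and for any $\Xi_T$.
\end{corollary}

The exponents of $T$ and $\Xi$ agree with those obtained in \cite{Liu} for one agent and sub-Gaussian noises. The static bound has order $\sqrt T$, compared with $T^{3/4}$ in \cite{ACPT}. However, our noise bound is conditional and our number of measurements per round is random, so the question in \cite{ACPT} about exactly two measurements is not settled here.

The proofs rely on seven lemmas. The first three supply the subroutines of Algorithm 1, whose constants will not affect the leading term.

\begin{lemma}\label{le1}
For $\Theta<\infty$ and every $s>0$, there is an exact sampler of cost $\OO(1+s^{-2})$, with a constant depending only on $\varpi$ and $\Theta$.
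\end{lemma}

\begin{IEEEproof}
Choose $\sigma_0$ with $\varpi(\sigma_0)\ge10$, so that $\PP[|\xi_k|>\sigma_0\mid\F_{k-1}]\le1/10$. Put $\omega=1/(30\max\{\Theta,\sigma_0\})$ and $t=4\tan\omega\theta$. Then $|t|\le1/7$, and by symmetry
\begin{equation}\label{trig}
a_k:=\E[\cos\omega Y_k\mid\F_{k-1}]=\cos(\omega\theta)\,\E[\cos\omega\xi_k\mid\F_{k-1}]\ge\tfrac12,\qquad \E[4\sin\omega Y_k\mid\F_{k-1}]=ta_k .
\end{equation}

We first produce a sign with mean $t/2$. Keep a state $(Z,W)$ with $W>0$ and $d_\pm:=1-W\pm Z>0$, starting from $(0,1/2)$. At each probe, let $\ell=\min\{d_+,d_-\}/500$ and update
\[
Z\leftarrow Z+4\ell\sin\omega Y_k,\qquad W\leftarrow W-\ell\cos\omega Y_k .
\]
If afterwards $W\le(1-|Z|)/8$, reset the state to $(0,1/2)$ with probability $2W$. With the remaining probability, stop and output a sign with mean $Z/(1-2W)\in[-1,1]$.

Before each probe $W>(1-|Z|)/8>\ell$, so $W$ stays positive. A probe multiplies $d_\pm$ by $1+x_\pm$, where $x_\pm=\ell(\cos\omega Y_k\pm4\sin\omega Y_k)/d_\pm$ and $|x_\pm|\le1/100$. By (\ref{trig}), both $x_\pm$ have nonnegative conditional means, and one of these is at least $0.4/500$. Moreover,
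\[
\frac1{(1+x_+)(1+x_-)}\le1-x_+-x_-+4\cdot10^{-4}.
\]
Give the potential $1/(d_+d_-)\ge1$ to a running state and $0$ to a stopped one. A probe contracts its expectation by the factor $1-4\cdot10^{-4}$. The reset rule does not increase its expectation, since it leads to the value $4$ with probability $2W\le1/4$. Therefore more than $k$ probes are used with probability at most $4(1-4\cdot10^{-4})^k$. The bounded quantity $Z+Wt$, replaced by the output on stopping, is a martingale by (\ref{trig}) and the reset rule. Thus the output has mean $t/2$, conditionally on the past, and repeated runs give independent signs.

Next, choose $j\ge0$ with probability $2^{-2j-1}/(2j+1)$, and return $(-1)^j$ times the product of $2j+1$ such signs. With the remaining probability, return a fair sign. The result has mean $\arctan(t/4)=\omega\theta$ and costs $\OO(1)$ probes.

Finally, draw $z$ with density proportional to $e^{-z^2/2+|z|}$. Generate a Poisson$(2|z|)$ number of signs of mean $\omega\theta$, and accept $z$ if all of them equal $\operatorname{sgn}z$. Given $z$, this has probability $e^{-|z|+z\omega\theta}$. Hence an accepted $z$ has law $\N(\omega\theta,1)$, and the overall acceptance probability is at least $1/(2\sqrt e)$. Average $\lceil(\omega s)^{-2}\rceil$ accepted values, divide by $\omega$, and add an independent centered Gaussian to bring the variance to $s^2$.
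\end{IEEEproof}

\begin{lemma}\label{le2}
Let $B\ge2$, and let $u\in C^4(\R)$ be known, with $1/B\le u\le B$ and $|u^{(j)}|\le B$ for $1\le j\le4$. From independent $\N(w,1)$ samples with unknown $w$, an $e^{-u(w)}$-coin can be tossed with at most $3B^3$ samples in expectation.
\end{lemma}

\begin{IEEEproof}
Put $h=u/(2B)$. A Poisson$(2B)$ number of $h(w)$-coins all fail with probability $e^{-u(w)}$, so it suffices to toss $h(w)$-coins. Let $\mathcal T_t$ be convolution with $g(\cdot,t)$, let $t_j=2^{-j}/\lceil B^2\rceil$, and let $h_j=h-t_jh''/2$. Taylor's formula gives $|\mathcal T_th-h-th''/2|\le t^2/16$ and $|\mathcal T_th''-h''|\le t/4$. Hence $v_j=h_j-\mathcal T_{t_j}h_{j-1}$ satisfies $|v_j|\le t_j^2$. With $\beta=\sum_{j\ge1}t_j^2=t_0^2/3$, telescoping yields
\[
h=\mathcal T_{t_0}(h_0-\beta)+\sum_{j\ge1}\mathcal T_{t_j}(v_j+t_j^2).
\]
Choose level $j\ge1$ with probability $2t_j^2$, and level $0$ otherwise. Let $x$ be the mean of $1/t_j$ samples. Declare success with probability $(v_j(x)+t_j^2)/(2t_j^2)$ at level $j\ge1$, and $(h_0(x)-\beta)/(1-2\beta)$ at level $0$. The latter lies in $[0,1]$, because $t_0/2\le h\le1/2$, $|h_0-h|\le t_0/4$ and $t_0\le1/4$. This is an $h(w)$-coin, and it uses at most $1/t_0+2t_0\le B^2+2$ samples in expectation.
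\end{IEEEproof}

Call a positive function $p(z,w)$ \emph{tame} if it is $C^4$ in $w\in\I$ and
\[
|\partial_w^j\ln p(z,w)|\le\big((1+|z|)/s\big)^A\qquad(0\le j\le4),
\]
where $A$ does not depend on $s$ or on the data. The ratios $\partial_w^jp/p$ are polynomials in the derivatives of $\ln p$, and conversely. Therefore sums, products and quotients of $s^{-\OO(1)}$ uniformly tame functions are tame.

\begin{lemma}\label{le3}
Let $p$ be known and tame, with $p(z,w)\le Ae^{-s^2z^2/2}$ and $M(w):=\int p(z,w)\,dz\in[1/4,1-\eta]$ on $\I$. Then the sub-density $p(\cdot,w_0)$ can be sampled with $s^{-\OO(1)}$ probes in expectation.
\end{lemma}

\begin{IEEEproof}
Lemma \ref{le1} supplies $\N(w_0,1)$ samples at cost $\OO(s^{-2})$. Lemma \ref{le2} also applies to a function given only on $\I$, with $B$ replaced by $B^{\OO(1)}$. To see this, continue the function beyond each endpoint by its Taylor polynomial of degree four, and cut off the nonconstant terms at a distance of order $B^{-2}$, small enough to keep the function above $1/(2B)$.

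The first four derivatives of $M$ are $s^{-\OO(1)}$, so an $M(w_0)$-coin has polynomial cost. If this coin fails, report failure. Otherwise, draw $z\sim\N(0,s^{-2})$ and accept it with probability $p(z,w_0)e^{s^2z^2/2}/(eA)$, repeating until acceptance. By tameness, each acceptance coin has cost polynomial in $(1+|z|)/s$. The expected number of attempts is $\OO(1/s)$, and the accepted point has density $p(\cdot,w_0)/M(w_0)$.
\end{IEEEproof}

The next lemma connects the bets with the constants in (\ref{const}).

\begin{lemma}\label{le4}
We have $\sup_{\Psi}j_\psi=I_*\in(0,\infty)$ and $\sup_{\Psi_1}c_\psi(\Delta)=C(\Delta)$ for $\Delta>0$. Moreover, $1/I_*\le\Gamma(\Theta)<\infty$, $\Gamma(\Theta)\to1/I_*$ as $\Theta\to0$, and the choices required in (\ref{bets}) exist.
\end{lemma}

\begin{IEEEproof}
Let $P$ be symmetric. Huber's variational formula \cite{Huber} states that $I(P)=\sup\E_P[2\psi'-\psi^2]$ over compactly supported $C^1$ functions. Removing the even part of $\psi$ does not decrease this expression. Gaussian smoothing approximates $\psi$ and $\psi'$ uniformly. Thus the supremum over $\Psi$ is at least $I(P)$, and integration by parts shows that it is not larger.

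For $y=r\Delta+\xi$, Gibbs' inequality gives $C_P(\Delta)=\max_{|\psi|\le1}\E\ln(1+r\psi(y))$. The maximum is attained at the odd function $\psi(y)=\E[r\mid y]$. For odd $\psi$, the objective equals $\E_P\ln(1+\psi(\Delta+\xi))$. Multiplying the maximizer by $1-t$ retains at least a fraction $1-t$ of its value, by concavity. The result can be approximated in $L^1$ of the law of $y$ by members of $\Psi$ bounded by $1-t$. Hence the supremum over $\Psi_1$ is $C_P(\Delta)$.

Both objectives are concave and continuous in $\psi$ for the $C^1$ norm, and affine and weakly continuous in $P$. Since $\mathcal P_0$ is convex and compact, Sion's minimax theorem \cite{Sion} gives the two identities.

The class $\mathcal P$ contains densities of finite Fisher information supported near zero, so $I_*<\infty$. No probability law is $2\Delta$-periodic, so $C(\Delta)>0$. Let $f$ be a symmetric density attaining $I_*$. Since $\|(\sqrt f)'\|_2^2=I_*/4$,
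\begin{equation}\label{hell}
1-\int\sqrt{f(y)f(y-a)}\,dy\le I_*a^2/8 .
\end{equation}
A comparison of second derivatives shows that $\frac12[(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)]\le1-\sqrt{1-\rho^2}$. Apply this with $\rho=\E[r\mid y]$, take expectations, and use (\ref{hell}) with $a=2\Delta$. This gives $C(\Delta)\le I_*\Delta^2/2$. Consequently $I_*>0$ and $\Gamma\ge1/I_*$.

For each $\psi\in\Psi$, Taylor's formula gives $c_{\Delta\psi}(\Delta)=\Delta^2j_\psi/2+\OO(|\Delta|^3)$. Hence $2C(\Delta)/\Delta^2\to I_*$ as $\Delta\to0$. As a supremum of continuous functions, $C$ is lower semicontinuous, so it is bounded away from zero on compact subsets of $(0,\infty)$. The claims on $\Gamma$ follow. Now choose $\psi_0$ with $j_{\psi_0}>(1-\eta)/\Gamma$ and then $\Delta_0$ small. The set $\mathcal B_0$ exists by continuity of $c_\psi$, compactness, and $c_{-\psi}(-\Delta)=c_\psi(\Delta)$.
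\end{IEEEproof}

We now analyze $X$. The first three statements below hold for every possible data sequence, as exactness requires.

\begin{lemma}\label{le5}
1) For real $|z|\le L^2$ and complex $|w|\le3L$,
\begin{equation}\label{approx}
\ln\frac{H(z,w)}{g(z-\mu_\tau(w),V_\tau)}=\OO(sL^6)=o(1),
\end{equation}
and the left side is analytic in $w$.

2) For $|z|\le2K$, we have $0<F\le g(z-w)+s$. If also $E_\nu\ge1$, then $F\ge s/(6\nu^2)$.

3) $X$ is tame, $X=\OO(e^{-s^2z^2/2})$, and $\int X(z,w)\,dz=1+o(1)$ uniformly on $\I$.

4) Given the history up to the pilot, $\E X(z,w_0)=g(z-w_0)$ for every $z$.
\end{lemma}

\begin{IEEEproof}
1) Let $J_k=W_k^2/V_k$. Recursion (\ref{rec}) reads
\begin{equation}\label{mult}
W_{k+1}=W_k\big(1-s^2\psi_0'(y_{k+1})/J_k\big),\qquad V_{k+1}=V_k\big(1-s^2\psi_0(y_{k+1})^2/J_k\big).
\end{equation}
By induction, $0<V_k\le1$ and $J_k\ge\eta^2$ for $k<\tau$. Both factors are therefore $1+\OO(s^2)$. Since $\nu=\OO(s^{-2})$, the values $W_k,V_k$ with $k\le\tau$ stay in a fixed compact subset of $(0,\infty)$. It follows that $\lambda_k=\OO(s)$ and $\mu_k(w)=\OO(L)$.

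Fix $k<\tau$, and write $x=z-\mu_k(w)=\OO(L^2)$, $V=V_k$, $d=\mu_{k+1}(w)-\mu_k(w)$ and $v=V_k-V_{k+1}$. Then
\[
d=\lambda_k\big(\psi_0(y_{k+1})-sw\psi_0'(y_{k+1})\big)=\OO(s),\qquad v=d^2+\OO(s^3L),\qquad \lambda_k\psi_0(y_{k+1}-sw)=d+\OO(s^3L^2).
\]
Expanding the Gaussian density gives
\[
\ln\frac{g(x-d,V-v)}{g(x,V)}=\frac{xd}V+\frac{v-d^2}{2V}-\frac{x^2v}{2V^2}+\OO(s^3L^6)=\frac{xd}V-\frac{x^2d^2}{2V^2}+\OO(s^3L^6).
\]
The $k$-th factor of (\ref{H}) is $1+\OO(sL^2)$, and its principal logarithm has the same expansion. Summing over $k<\tau$, with $\mu_0(w)=w$ and $V_0=1$, proves (\ref{approx}).

2) Positivity follows from the second form in (\ref{F}). Since $E_{k+1}\le2E_k$, the sum in the first form is at most $\sum_k(\pi_k-\pi_{k+1})\le1$. If $E_\nu\ge1$, let $k$ be the first index with $E_k\ge1/\nu$. Then $\pi_k\ge1/e$, and the $k$-th term in the second form is at least $1/(e\nu(\nu+1))\ge1/(6\nu^2)$.

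3) By 1), $H(\cdot,w)$ has mass $1+o(1)$ for real $|w|\le2L$. By 2), so does $F(\cdot,w)$ for $|w|\ge L$. Moreover, $X=\OO(1)$ for $|z|\le L^2$, and $X=g(z-w)$ elsewhere. Together with $|w|\le2\Theta/s$, this gives the envelope.

Every betting factor is bounded above, is bounded away from zero, and has polynomially bounded derivatives in $w$. Hence $H$ is tame on $|w|\le2L$, and $F$ is tame by the second form in (\ref{F}). It remains to handle the cutoff for $L<|w|<2L$. Both $\alpha=\chi$ and $\alpha=1-\chi$ satisfy $|\alpha^{(j)}|=\OO(\alpha(1+|\ln\alpha|)^8)$ for $j\le4$. Put $\rho=\min\{H/F,F/H\}$, so that $|\ln\rho|$ is polynomially bounded. Since $X\ge\max\{\chi,\rho\}H$, the quantity $\chi(1+|\ln\chi|)^8H/X$ is at most $(1+2|\ln\rho|)^8$ if $\chi\ge\rho^2$. Otherwise it is at most $\sqrt\chi(1+|\ln\chi|)^8=\OO(1)$. The same argument applies to $(1-\chi)F$. Leibniz's rule now bounds each $|\partial_w^jX|/X$ polynomially. Also $\ln X$ lies between $\ln H$ and $\ln F$.

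4) At $w=w_0$, (\ref{fair}) shows that (\ref{H}) is a stopped martingale and that the first form in (\ref{F}) is a martingale transform. Both start from $g(z-w_0)$, and the weight $\chi(w_0/L)$ is fixed by the pilot.
\end{IEEEproof}

\begin{lemma}\label{le6}
Uniformly in $\theta$ and the noises, $\mathcal S$ holds and $|w_0|\le K^{3/4}$, except with negligible probability.
\end{lemma}

\begin{IEEEproof}
The pilot gives $\PP[|w_0|>K^{3/4}]\le2e^{-K/2}$. Assume that $|w_0|\le K^{3/4}$. Each use of Azuma's inequality below has failure probability at most $2e^{-aK^2}$ for a constant $a>0$.

The increments of $S_k$ are $\OO(s)$, with conditional means $\OO(s^2|w_0|)$. Azuma's inequality for the stopped process gives $|S_\tau|\le\OO(K^{3/4})+K/2\le K$.

By (\ref{mult}), $J_{k+1}=J_k-s^2(2\psi_0'-\psi_0^2)(y_{k+1})+\OO(s^4)$ for $k<\tau$. The conditional mean of $(2\psi_0'-\psi_0^2)(y_k)$ is at least $(1-\eta)/\Gamma-\OO(s|w_0|)$. By Azuma's inequality,
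\[
s^2\sum_{k=1}^\nu(2\psi_0'-\psi_0^2)(y_k)\ge(1+5\eta)(1-\eta)-\OO(sK).
\]
Since $(1+5\eta)(1-\eta)>(1+\eta)^2=J_0$ and $J_\tau>0$, we have $\tau<\nu$. Hence $W_\tau\le\eta$.

Finally, fix $w\in\I$ with $|w|\ge L$, and put $\Delta=-sw$. By (\ref{bets}), some $\psi\in\mathcal B(w)$ has $c_\psi(\Delta)\ge(1-\eta)\Delta^2/(2\Gamma)$, with both the size and the Lipschitz constant of $\ln(1+\psi)$ being $\OO(|\Delta|)$. Since $y_k-sw=\Delta+sw_0+r_k\xi_k$, Azuma's inequality yields
\[
\ln e_\nu(w)\ge\nu\frac{(1-\eta)s^2w^2}{2\Gamma}-\OO(K|w|)\ge\frac{(1+\eta)w^2}2-\OO(K|w|).
\]
Take a union bound over a grid of mesh $s$. As $\ln e_\nu$ is $\OO(1/s)$-Lipschitz, the inequality extends to all such $w$. Because $K=o(L)$, its right side exceeds $(|w|+2K)^2/2+1$. This gives $E_\nu\ge1$ for $|z|\le2K$.
\end{IEEEproof}

\begin{lemma}\label{le7}
On $\mathcal S$, the two coins in the last step of Algorithm 1 cost $o(s^{-2})$ probes, and $R$ satisfies the conditions of Lemma \ref{le3}.
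\end{lemma}

\begin{IEEEproof}
On $\mathcal S$, (\ref{mult}) gives $W_\tau-\eta=\OO(s^2)$. Thus (\ref{approx}) shows that $\ln(H/q)$ is analytic and $o(1)$ on $|w|\le3L$, for $|z|\le L^2$. By Cauchy's estimates, $u(z,\cdot)$ satisfies the conditions of Lemma \ref{le2} as a function of $w/L$, with $B=\OO(K)$. So does $-\ln b$. A sample of $\N(w_0/L,1)$ costs $\OO((Ls)^{-2})$ by Lemma \ref{le1}. Hence each coin costs $\OO(K^3/(Ls)^2)=o(s^{-2})$.

We claim that
\begin{equation}\label{dom}
D\le cX\ \text{ on }\R\times\I,\qquad D=cX\ \text{ if }|z|\le2K\text{ and }|w|\le L/2 .
\end{equation}
Let $|z|\le2K$. For $|w|\le L$, we have $X=H$ and $D/(cX)=\exp\{-(1-\chi(2w/L))(K+\ln(H/q))\}$, which proves the claim there. For $|w|\ge L$, we have $D=cqe^{-K}$. Here $qe^{-K}\le H$ if $|w|\le2L$, and $qe^{-K}\le s/(6\nu^2)\le F$ by Lemma \ref{le5}. This proves (\ref{dom}). In particular $R\ge cX$, so the mass of $R$ is at least $1/4$.

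For $|w|\ge L/2$,
\[
R=\frac{cX}{1-\eta}\Big(1-\eta\frac D{cX}\Big).
\]
The ratio $D/(cX)$ is either zero or a tame function bounded by one. Hence $R$ is tame, has the required envelope, and has mass at most $c(1+o(1))/(1-\eta)\le1-\eta$.

For $|w|\le L/2$, $R$ equals $cX$ if $|z|\le2K$ and $cX/b$ otherwise, so it is tame. We have $1/b\le2e^K$. Also $X\le2q=\OO(e^{-K^2/2})$ for $2K<|z|\le L^2$, and $e^Kg(z-w)\le e^{-z^2/4}$ for $|z|>L^2$. Thus the envelope holds and the mass is $c+o(1)$.
\end{IEEEproof}

With these lemmas in hand, the main results can be proved.

\textbf{Proof of Theorem \ref{th1}.}
\emph{Upper bound.} By Lemmas \ref{le5} and \ref{le7}, all steps of Algorithm 1 are well defined. Given the history after the $\nu$ probes, a trial has sub-density $cX(\cdot,w_0)$. This is immediate when $\mathcal S$ fails, and it follows from $bR+(1-b)D=cX$ when $\mathcal S$ holds. By Lemma \ref{le5}, given only the history up to the pilot, the sub-density is $c\,g(z-w_0)$. Therefore each trial succeeds with conditional probability $c$, and on success $\hat\theta+sz$ has law $\N(\theta,s^2)$ exactly.

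The pilot and the two coins cost $o(s^{-2})$. By Lemma \ref{le6}, and since $b(w_0)\le e^{-K}$ for $|w_0|\le L/4$, the subroutine of Lemma \ref{le3} is called with negligible probability. Its cost is polynomial in $1/s$, so a trial costs $\nu+o(s^{-2})$. Consequently,
\[
\limsup_{s\to0}s^2N_0(s,\Theta)\le\frac{1+5\eta}{1-3\eta}\,\Gamma(\Theta).
\]
Letting $\eta\to0$ gives the upper bound.

\emph{Lower bound.} Consider an exact sampler of finite cost. Under independent symmetric noises with laws $P_k$, the variables $Y_k$ are independent with laws $\theta+P_k$, whatever rule selects the signs. They are also independent of the sampler's own randomness.

We first show that exactness constrains the sampler under noises that are not admissible. Let $P'$ be a symmetric law with bounded support, and fix $k$. Let each of the first $k$ noises be drawn from $P'$ with probability $t$ and be zero otherwise, and let all later noises be zero. The probability that the output lies in a Borel set $A$ is a polynomial in $t\in[0,1]$. For small $t$ the noises are admissible, so this polynomial equals $\N(\theta,s^2)(A)$. It therefore has that value at $t=1$. Approximation in total variation removes the restriction on the support. The event $\{N\le k,\ \text{output}\in A\}$ depends only on the first $k$ noises. Letting $k\to\infty$, we find that under i.i.d.\ noises with \emph{any} symmetric law,
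\begin{equation}\label{rigid}
\PP[N<\infty,\ \text{output}\in A]\le\N(\theta,s^2)(A).
\end{equation}

Fix $0<\Delta\le2\Theta$, and let $P\in\mathcal P_0$ attain $C(\Delta)$. Under $\PP_0$, let $\theta=\theta_0=-\Theta$ and let the noises be i.i.d.\ with law $P$. Under $\PP_1$, let $\theta=\theta_1=\theta_0+\Delta$ and let the noises be i.i.d.\ with law $P'=\frac12(-\Delta+P)+\frac12(\Delta+P)$. By symmetry, the relative entropy of one observation is
\[
\mathrm{KL}(\theta_0+P\,\|\,\theta_1+P')=\mathrm{KL}(-\Delta+P\,\|\,P')=C(\Delta).
\]
Let $\Lambda$ be the likelihood ratio of the $N$ observations, with $\PP_0$ in the numerator. Wald's identity gives $\E_0\ln\Lambda=C(\Delta)\E_0N$. Let $\phi=g(z-\theta_0,s^2)/g(z-\theta_1,s^2)$, evaluated at the output. By a change of measure and (\ref{rigid}),
\[
\E_0[\phi/\Lambda]\le\E_1[\phi;\,N<\infty]\le1 .
\]
Jensen's inequality now gives $\Delta^2/(2s^2)=\E_0\ln\phi\le C(\Delta)\E_0N$. The noises under $\PP_0$ are admissible, so taking the supremum over $\Delta$ completes the proof. \hfill$\blacksquare$

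\textbf{Proof of Theorem \ref{th2}.}
The second equality is part of Lemma \ref{le4}. Write $\delta=\delta_s$.

\emph{Upper bound.} Fix $\varepsilon\in(0,1/2)$, and choose $\Theta'$ with $\Gamma(\Theta')\le(1+\varepsilon)/I_*$. We first locate $\theta$ to within $\Theta'$, except with probability $\varepsilon\delta$, by $\OO(\ln(1/\delta))=o(s^{-2})$ probes. Each of the events $Y_k>\theta+\sigma_0$ and $Y_k<\theta-\sigma_0$ has conditional probability at most $1/20$. By Azuma's inequality, the median of $\OO(\ln(1/\delta))$ values is within $\sigma_0$ of $\theta$, except with probability $\varepsilon\delta/2$. After this median is subtracted, (\ref{trig}) holds with $\Theta=\sigma_0$. By Azuma's inequality again, the ratio $\sum4\sin\omega Y_k/\sum\cos\omega Y_k$ over $\OO(\ln(1/\delta))$ further probes estimates $t$, and hence $\theta$, to any fixed accuracy with the same confidence.

Subtract the estimate, and run an exact sampler for the range $\Theta'$ with cost $\bar N=(\Gamma(\Theta')+o(1))/s^2$. Abort with an arbitrary output if it requests more than $2\bar N/\delta$ probes. By Markov's inequality, the error is at most $\varepsilon\delta+\delta/2\le\delta$. The cost is at most $(1+2\varepsilon)\bar N+o(s^{-2})$. Now let $\varepsilon\to0$.

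\emph{Lower bound.} Take i.i.d.\ noises with the density $f$ of (\ref{hell}), a sampler with error $\delta$ and cost $\bar N$, and the two parameter values $0$ and $as$. By (\ref{hell}) and the Cauchy--Schwarz inequality, the $(k+1)$-th probe reduces the Hellinger affinity between the two laws of the sampler's history by at most
\[
\frac{I_*a^2s^2}8\sqrt{\PP_0[N>k]\,\PP_{as}[N>k]} .
\]
Summing over $k$, and using data processing, the affinity of the two output laws is at least $1-I_*a^2s^2\bar N/8$. The square root of one minus the affinity is a metric, and its square is at most the total variation distance. Hence
\[
\sqrt{1-e^{-a^2/8}}\le\sqrt{I_*a^2s^2\bar N/8}+2\sqrt\delta .
\]
Letting $s\to0$ and then $a\to0$ gives $\liminf s^2\bar N\ge1/I_*$. \hfill$\blacksquare$

\textbf{Proof of Theorem \ref{th3}.}
1) Answer every query with an exact sampler from Lemma \ref{le1} or Theorem \ref{th1}. Condition on the history at the start of a step. We must show that the outputs $z_i$ of samplers running at the same time are independent.

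Let $\phi_i$ be bounded measurable functions. Let $M_{i,k}$ be the expected value of $\phi_i(z_i)$, given the history of sampler $i$ through slot $k$, if all its later noises were zero. Fix an event $A$ determined by $\F_{k-1}$ and the noises of slot $k$. Consider two environments for agent $i$. Both keep the actual noises before slot $k$ and use zero noise after it. In slot $k$, the first uses $\xi_{i,k}\mathbf 1_A$ and the second uses zero. Both are admissible, so exactness gives
\[
\E[\mathbf 1_AM_{i,k}+\mathbf 1_{A^c}M_{i,k-1}]=\E M_{i,k-1}.
\]
Thus, given $\F_{k-1}$ and all noises of slot $k$, the variable $M_{i,k}$ has mean $M_{i,k-1}$. Under this conditioning it depends only on $\zeta_{i,k}$, so these variables are independent across agents. Hence $\prod_iM_{i,k}$ is a bounded martingale, and its limit is $\prod_i\phi_i(z_i)$. It follows that
\[
\E\prod_i\phi_i(z_i)=\prod_i\int\phi_i\,d\N(\theta_i,s^2).
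\]
Induction over the steps identifies the law of the run.

2) In each step, let all agents first complete the localization in the proof of Theorem \ref{th2}. By 1), the unaborted outputs of the agents with correct localization are independent Gaussians. Supply the other agents with fresh Gaussian answers. This couples the step with a Gaussian step, and each actual answer differs from the coupled one with probability at most $\delta_s$. A union bound over the queries completes the proof. \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{co1}.}
We use \cite[Theorem 1]{FHLM}. For $h$ convex losses $\Omega\to[0,1]$ fixed in advance, observed at the played points with conditionally centered noises satisfying $\E e^{\varepsilon^2}\le2$, it gives an algorithm with static regret at most $m^{7/2}\sqrt h\,\mathrm{polylog}(h,m,1/\delta)$ with probability $1-\delta$.

Fix $x_0\in\Omega$. Measuring at $x$ when $r=1$ and at $x_0$ when $r=-1$ is a probe of $\theta=(f_i^t(x)-f_i^t(x_0))/2$. Its noise is $\xi+(f_i^t(x)+f_i^t(x_0))/2$, which is admissible for the function $\varpi(\max\{\cdot-1,0\})$. By Theorem \ref{th3} with $\Theta=s=1/2$, each agent obtains a Gaussian answer at constant expected cost. If all agents query the same $x$, then $1/2$ plus the mean answer is the convex loss $\frac12+\frac12(f^t(x)-f^t(x_0))\in[0,1]$ plus a noise $\varepsilon\sim\N(0,1/(4n))$. This noise satisfies $\E e^{\varepsilon^2}\le2$.

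By Assumption \ref{as1}, relayed answers are available to all agents after $d=nU+1$ rounds. Using the common seed, all agents run the same $d$ copies of the above algorithm in cyclic order, as in \cite{WO}. They restart the copies every $\ell\le T$ rounds, as in \cite{BGZ}. By a union bound, the static regret in every block is $\widetilde\OO(m^{7/2}\sqrt{d\ell})$. Comparing with the first minimizer in each block gives
\[
\mathcal R_i^d(T)\le\widetilde\OO\big(m^{7/2}T\sqrt{d/\ell}\big)+G(\ell-1)\Xi .
\]
Take $\ell=\min\{T,\lceil(m^{7/2}T\sqrt d/(G\Xi))^{2/3}\rceil\}$. The static bound is the case $\ell=T$. \hfill$\blacksquare$

\begin{remark}
Independence from the current sign cannot be replaced by a zero conditional mean. Compare $\theta=0$ and no noise with a small $\theta>0$ and an answer that equals $r\sigma^2/\theta$ with probability $\theta^2/\sigma^2$ and zero otherwise. Given $r$, the second noise is centered and has variance at most $\sigma^2$. The two output laws are within total variation distance $\theta^2\E_0N/\sigma^2$, whereas exactness requires a distance of order $\theta/s$. So no exact sampler of finite cost exists for such noises.
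\end{remark}

\section{An example}
We evaluate the constants for the noise class of \cite{QL}, that is, $\E[\xi_{i,k}^2\mid\F_{k-1}]\le\sigma^2$. The Cram\'er--Rao inequality gives $I_*=1/\sigma^2$, attained by $\N(0,\sigma^2)$.

Consider any distributed algorithm that makes at most $Q$ queries and averages $k$ measurements with independent $\N(0,\sigma^2)$ noises at each of them. Apply Theorem \ref{th3} with $s^2=\sigma^2/k$. For $\delta\in(0,1/2]$ and $k/\ln(Q/\delta)\to\infty$, the run is reproduced up to total variation distance $\delta$ by an expected $(1+o(1))k$ adverse measurements per query. In this regime, non-zero means, heavy tails, adaptivity and correlation across agents together cause no first-order loss.

An exact reproduction costs strictly more. Gaussian noise shows that $C(\Delta)\le\frac12\ln(1+\Delta^2/\sigma^2)$, and a sign carries at most $\ln2$ nats. Hence
\[
\Gamma(\Theta)\ge\max\Big\{\frac{4\Theta^2}{\ln(1+4\Theta^2/\sigma^2)},\ \frac{2\Theta^2}{\ln2}\Big\}>\sigma^2 .
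\]
This bound is tight at both ends. Lemma \ref{le4} gives $\Gamma(\Theta)\to\sigma^2$ as $\Theta\to0$. Chebyshev's and Fano's inequalities give $C(\Delta)\to\ln2$ as $\Delta\to\infty$, so $\Gamma(\Theta)\sim2\Theta^2/\ln2$ as $\Theta/\sigma\to\infty$. In particular, for fixed $\Theta$, the constant for exact conversion stays bounded away from zero however small $\sigma>0$ is.

\section{Conclusions}
We have determined the asymptotic number of repeated probes needed to convert adverse noises into Gaussian noises, when the adverse noises obey a known conditional moment bound and are independent of the current random draws. Exact conversion on a bounded range is governed by a worst-case Shannon information. Conversion with a vanishing subexponential error is governed by the least Fisher information. At these costs, the guarantees of Gaussian algorithms carry over to networks with adverse noises. Unknown moment bounds, exponentially small errors, and objective functions that change after every probe remain to be studied.

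\begin{thebibliography}{99}
\bibitem{LG} T. Lattimore and A. Gy\"orgy, ``A second-order method for stochastic bandit convex optimisation,'' in \emph{Proc. COLT}, 2023.
\bibitem{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, ``Online Newton method for bandit convex optimisation,'' in \emph{Proc. COLT}, 2024, arXiv:2406.06506.
\bibitem{Liu} X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, ``Non-stationary bandit convex optimization: A comprehensive study,'' arXiv:2506.02980, 2025.
\bibitem{GP} O. N. Granichin and B. T. Polyak, \emph{Randomized Algorithms of Estimation and Optimization under Almost Arbitrary Noise} (in Russian). Moscow: Nauka, 2003.
\bibitem{PT} B. T. Polyak and A. B. Tsybakov, ``Optimal order of accuracy of search algorithms in stochastic optimization,'' \emph{Probl. Inf. Transm.}, vol. 26, no. 2, 1990.
\bibitem{APT20} A. Akhavan, M. Pontil, and A. B. Tsybakov, ``Exploiting higher order smoothness in derivative-free optimization and continuous bandits,'' in \emph{Proc. NeurIPS}, 2020.
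\bibitem{APT21} A. Akhavan, M. Pontil, and A. B. Tsybakov, ``Distributed zero-order optimization under adversarial noise,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, ``A gradient estimator via L1-randomization for online zero-order optimization with two point feedback,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{QL} Y. Qin and K. Lu, ``Online distributed zeroth-order optimization with non-zero-mean adverse noises,'' arXiv:2511.02183, 2025.
\bibitem{Zhong} H. Zhong, J. Huang, L. F. Yang, and L. Wang, ``Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Korn} N. Kornilov \emph{et al.}, ``Median clipping for zeroth-order non-smooth convex optimization and multi-armed bandit problem with heavy-tailed symmetric noise,'' arXiv:2402.02461, 2024.
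\bibitem{LBP} M. Lou, G. Bresler, and A. Pananjady, ``Computationally efficient reductions between some statistical models,'' arXiv:2402.07717, 2024.
\bibitem{SA} I. Shomorony and A. S. Avestimehr, ``Worst-case additive noise in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013.
\bibitem{KO} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol. 4, no. 2, 1994.
\bibitem{NP} \c{S}. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{HNP} O. Holtz, F. Nazarov, and Y. Peres, ``New coins from old, smoothly,'' \emph{Constr. Approx.}, vol. 33, 2011.
\bibitem{LKPR} K. \L atuszy\'nski, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts, ``Simulating events of unknown probabilities via reverse time martingales,'' \emph{Random Struct. Algorithms}, vol. 38, 2011.
\bibitem{Huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, no. 1, 1964.
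\bibitem{SV} S. Shamai and S. Verd\'u, ``Worst-case power-constrained noise for binary-input channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 5, 1992.
\bibitem{RRLK} A. Ramdas, J. Ruf, M. Larsson, and W. Koolen, ``Admissible anytime-valid sequential inference must rely on nonnegative martingales,'' arXiv:2009.03167, 2020.
\bibitem{BEG} S. Beigi, O. Etesami, and A. Gohari, ``Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources,'' \emph{SIAM J. Comput.}, vol. 46, no. 1, 2017.
\bibitem{BPR} A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, ``Retrospective exact simulation of diffusion sample paths with applications,'' \emph{Bernoulli}, vol. 12, no. 6, 2006.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, no. 1, 1958.
\bibitem{WO} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, 2002.
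\bibitem{BGZ} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol. 63, no. 5, 2015.
\end{thebibliography}

\end{document}
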